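# Reachable Terminal States and the Cost of Fast Controls for Time-Invariant Linear Stochastic Systems with Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The terminal perturbation method requires the control to determine the whole noise coefficient. We study systems for which this rank condition fails. They are linear with constant coefficients, the controls are square integrable, and any mark-dependent control enters the jump coefficient through a constant matrix. First we prove that approximate controllability is equivalent to exact null controllability in any time. The minimal energy needed to steer a nonzero null controllable state to zero in time $T\to0$ is asymptotic to $cT^{-\kappa}$, where $\kappa\ge1$ is rational. Every such rational number occurs, whereas only odd integers occur without noise. Then, under a relaxed rank condition that every approximately controllable system satisfies, we characterize all reachable random terminal states, and all controls reaching them, by one singular backward equation. Under a further algebraic condition, valid when the noise does not depend on the state, the criterion becomes an explicit weighted integrability condition. Finally, we discuss linear quadratic models.

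## 1. Introduction

In a market with sudden price movements, an agent faces many sources of risk and holds only a few instruments. If the terminal wealth must satisfy a constraint almost surely, two questions come before any optimization: which terminal values can be produced, and at what cost? This paper addresses both questions for linear systems with jumps.

An effective approach to almost sure terminal constraints is to regard the terminal state as the control variable; see El Karoui, Peng, and Quenez [1] and Ji and Zhou [2]. Wei [3] extended it to fully coupled forward-backward systems with jumps. That extension uses two controls, one in one-to-one correspondence with the diffusion coefficient and the other with the jump coefficient. The dynamics then become a backward stochastic differential equation (BSDE, for short), solvable for every square integrable terminal value. For linear Brownian systems, Peng [4] showed that this property forces a full rank condition; see also [5]. When the rank condition fails, the domain of the new control variable is unknown, and the method cannot start.

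Several results are available without the rank condition. Buckdahn, Quincampoix, and Tessitore [6] and Goreac [7, 8] gave algebraic criteria for *approximate* controllability. Sîrbu and Tessitore [9] showed that *exact* null controllability amounts to solvability of a singular Riccati equation. For state equations without noise, Dokuchaev [10] replicated random targets with a weighted energy. Bank, Soner, and Voß [11] and Bank and Voß [12] characterized the targets reachable by the scalar equation $dx=u\,dt$. Ackermann, Kruse, Petrov, and Popier [13] recently treated multidimensional states without diffusion under a random linear terminal constraint. For deterministic systems, Seidman [14] proved that the minimal energy blows up like an odd integer power of $1/T$. We know of no algebraic criterion for exact null controllability, no analogue of Seidman's theorem, and no description of the reachable set that allows general state and control dependent noise.

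We consider linear systems with constant coefficients and square integrable controls, under the structural assumption (H₁) of Subsection 2.1. This assumption holds whenever the control is finite dimensional, and it also allows jump controls of the kind used in [3]. A finite recursion produces a subspace $S$ of the state space, and we prove the following.

1. Exact null controllability, approximate controllability, and the equality $S=\mathbb R^n$ are equivalent. The minimal energy of every nonzero null controllable state is asymptotic to $cT^{-\kappa}$ with rational $\kappa\geq1$ (Theorem 4 and Corollary 5). Every rational $\kappa\ge1$ occurs (Example 11).
2. Suppose that the rank condition holds only modulo $S$. Then a terminal state is reachable exactly when a certain singular BSDE has a finite energy solution whose initial value agrees with the initial state modulo $S$. This solution gives the minimal energy and all steering controls (Theorem 6).
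3. Under an additional condition (H₃), a BSDE with constant coefficients and explicit power weights suffices (Theorem 8).

The main idea is to compare the minimal energy with the solution of an algebraic Riccati equation containing a large parameter. That solution is monotone and semialgebraic in the parameter, and these two properties determine its structure. Letting such a parameter blow up at the terminal time is a known device for deterministic systems; see Zhou [15]. The completion of squares behind Theorem 6 follows the ideas of [11, 12] and of Lim and Zhou [16].

Section 2 formulates the problem, treats the target zero, and then derives the backward formulation and the criteria for general targets. Section 3 contains applications and examples.

## 2. Preliminaries

Let $(\Omega,\mathcal F,\mathbb P)$ carry a $d$-dimensional Brownian motion $W$ and an independent Poisson random measure with mark space $E$, Lévy measure $\lambda$, and compensated version $\tilde\mu$. We use their augmented natural filtration $(\mathcal F_t)_{t\ge0}$. Set $\mathcal K=\mathbb R^d\oplus L^2(\lambda)$ and, for a subspace $V\subset\mathbb R^n$,
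$$V\otimes\mathcal K=V^d\oplus L^2(\lambda;V),\qquad Z=\mathbb R^n\otimes\mathcal K .$$
For $\zeta=(z,k)\in Z$ we write $\zeta\,dM=z\,dW+\int_Ek(e)\tilde\mu(dt\,de)$. Left limits in integrands are suppressed.

Matrices act on $Z$ through the factor $\mathbb R^n$, and $|x|_Q^2=\langle Qx,x\rangle$ for $x$ in either space. The space $\mathcal M^2$ consists of the predictable processes with $\|\phi\|^2=\mathbb E\int_0^T|\phi|^2dt<\infty$. We write $L^2=L^2(\mathcal F_T;\mathbb R^n)$. The letter $c$ denotes positive constants, and $\asymp$ denotes two-sided bounds up to such constants.

We use two classical facts.

**(F₁)** If $f(t,y,\zeta)$ is linear in $(y,\zeta)$ with bounded deterministic coefficients, $g\in\mathcal M^2$, and $\xi\in L^2$, then the BSDE $dy=(f+g)dt+\zeta\,dM$, $y_T=\xi$, has a unique square integrable solution [17]. It satisfies the standard estimate
$$\sup_t\mathbb E|y_t|^2+\|\zeta\|^2\le c(\mathbb E|\xi|^2+T\|g\|^2),$$
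with $c$ uniform for bounded $T$.

**(F₂)** Sets defined from polynomial inequalities by finitely many logical operations and real quantifiers are semialgebraic. A semialgebraic function on a half-line has a convergent Puiseux expansion at infinity [18]. Thus it is eventually $C^1$. Unless it eventually vanishes, $f(\gamma)\sim b\gamma^\kappa$ and $\gamma f'(\gamma)/f(\gamma)\to\kappa$ for some $b\neq0$ and $\kappa\in\mathbb Q$.

### 2.1. Problem Formulation

The model is
$$
\begin{aligned}
dx={}&\Big(Ax+B_1u_1+\int_EB_2(e)u_2(e)\lambda(de)\Big)dt+\sum_{i=1}^d(C_ix+D_iu_1)\,dW^i\\
&+\int_E\big(C(e)x+D(e)u_1+Fu_2(e)\big)\tilde\mu(dt\,de).
\end{aligned}\tag{1}
$$
Here $u_1$ is finite dimensional and $u_2$ takes values in $L^2(\lambda;\mathbb R^l)$. The coefficients are deterministic and independent of time, and those depending on $e$ belong to $L^2(\lambda)$. We write the system as
$$dx=(Ax+Bu)\,dt+(Cx+Du)\,dM,\qquad x_0=a,\tag{2}$$
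where $u\in\mathcal M^2$ takes values in a Hilbert space $U$ and the operators are bounded. The following assumption is in force throughout Section 2.

**(H₁)** There are orthogonal decompositions $\mathcal K=\mathcal K'\oplus\mathcal K''$ and $U=U'\oplus(\mathbb R^l\otimes\mathcal K'')$, with $\mathcal K'$ and $U'$ finite dimensional. The operators $C$ and $D|_{U'}$ take values in $\mathbb R^n\otimes\mathcal K'$. On $\mathbb R^l\otimes\mathcal K''$, the operator $B$ vanishes and $D$ is multiplication by a constant matrix $F$.

System (1) satisfies (H₁): let $\mathcal K'$ be spanned by $\mathbb R^d$ and the entries of $B_2(\cdot),C(\cdot),D(\cdot)$. Under (H₁), every space $V\otimes\mathcal K+\operatorname{Im}D$ is closed.

**Problem I.** Determine the reachable set and the minimal energy,
$$\mathcal A_T(a)=\{x_T:u\in\mathcal M^2\},\qquad \mathcal E_T(a,\xi)=\inf\{\|u\|^2:x_T=\xi\}.$$

Define $S_{-1}=S_0=\{0\}$ and
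$$S_{j+1}=\{Ax+Bu:\ x\in S_{j-1},\ u\in U,\ Cx+Du\in S_j\otimes\mathcal K\}.\tag{3}$$
These subspaces increase, and they remain constant once three consecutive ones coincide. Their union is therefore $S=S_{2n}$, and
$$x\in S,\quad Cx+Du\in S\otimes\mathcal K\quad\Longrightarrow\quad Ax+Bu\in S.\tag{4}$$
Our relaxed rank condition is

**(H₂)** $S\otimes\mathcal K+\operatorname{Im}D=Z$.

It holds if $D$ is onto, and it holds if $S=\mathbb R^n$.

A linear forward-backward system with coefficients of the type in (1) also has the form (2), with state $(x,y)$ and the backward integrands included in the control. If its terminal coupling is $y_T=\Phi(x_T)$, a value $\xi$ is attainable precisely when $(\xi,\Phi(\xi))\in\mathcal A_T(a,y_0)$ for some $y_0$. The invertibility hypothesis of [3] makes the resulting operator $D$ onto.

Call a subspace $V$ *viable* if for each $x\in V$ there is $u$ with $Ax+Bu\in V$ and $Cx+Du\in V\otimes\mathcal K$. We may then choose $u=\Gamma x$ with $\Gamma:V\to U'$ linear. A trajectory starting in $V$ stays there exactly when $u=\Gamma x+w$, where $w$ takes values in
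$$U_V=\{w:Bw\in V,\ Dw\in V\otimes\mathcal K\}.$$
With control $w$, these trajectories form the *restricted system*, which again satisfies (H₁). Under (H₂), the space $S$ is viable by (4), and restriction to $S$ leaves the spaces $S_j$ unchanged.

The next lemma is the approximate controllability criterion of [6–8] in our notation. Let $\pi$ be the orthogonal projection onto $S^\perp$.

**Lemma 1.** *(i) Every trajectory satisfies $\sup_{t\le T}\mathbb E|\pi x_t|^2\le c\,\mathbb E|\pi x_T|^2$. This remains true if square integrable terms with values in $S$ and $S\otimes\mathcal K$ are added to the drift and the noise coefficient.*

*(ii) If $S=\mathbb R^n$, then $\mathcal A_T(a)$ is dense in $L^2$.*

*Proof.* (i) By (4) and the open mapping theorem, there is a bounded $G:Z\to S^\perp$ such that
$$G(Cx+Du+\zeta)=\pi(Ax+Bu)\qquad(x\in S,\ u\in U,\ \zeta\in S\otimes\mathcal K).$$
Hence $y=\pi x$ and $z=\pi(Cx+Du)$ satisfy $dy=((\pi A-GC)y+Gz)dt+z\,dM$. The additional terms do not change this equation. Apply (F₁).

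(ii) Let $\chi\perp\mathcal A_T(0)$, and solve $dp=-(A^*p+C^*q)dt+q\,dM$ with $p_T=\chi$. Itô's formula gives $B^*p+D^*q=0$. Suppose that $p\perp S_j$ at all times. Then $q\perp S_j\otimes\mathcal K$, and $\langle p,Ax\rangle+\langle q,Cx\rangle=0$ for $x\in S_{j-1}$. For $(x,u)$ as in (3), it follows that
$$\langle p,Ax+Bu\rangle=-\langle q,Cx+Du\rangle=0.$$
Thus $p\perp S_{j+1}$. By induction $p=0$, so $\chi=0$. □

### 2.2. Algebraic Riccati Equation

Assume (H₂). In this subsection and the next, symmetric matrices act on $S$. Let
$$\mathcal B=\{(x,u)\in S\times U:Cx+Du\in S\otimes\mathcal K\}.$$
For $Q\ge0$ and $(x,u)\in\mathcal B$, completion of squares gives
$$2\langle Qx,Ax+Bu\rangle+|Cx+Du|_Q^2+|u|^2=\langle\mathcal R(Q)x,x\rangle+\mathcal N_Q(u-\Theta(Q)x).\tag{5}$$
Here $\Theta(Q)x$ minimizes the left side over all $u$ with $(x,u)\in\mathcal B$, and $\mathcal N_Q(w)=|w|^2+|Dw|_Q^2$ for $w\in U_S$. By (H₁), the minimizer lies in $U'$. Therefore $\mathcal R$ and $\Theta$ are rational functions of $Q$, without poles on $\{Q\ge0\}$.

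For a trajectory in $S$ and a deterministic Lipschitz path $Q_t\ge0$, Itô's formula yields
$$\frac d{dt}\mathbb E|x|_Q^2+\mathbb E|u|^2=\mathbb E\big[\langle(\dot Q+\mathcal R(Q))x,x\rangle+\mathcal N_Q(u-\Theta(Q)x)\big].\tag{6}$$

**Lemma 2.** *Assume (H₂). For each $\gamma\ge0$, the equation*
$$\mathcal R(\Pi)+\gamma\Pi+I=0\tag{7}$$
*has a least nonnegative solution $\Pi(\gamma)$. It is positive definite, and*
$$|a|^2_{\Pi(\gamma)}=\inf\mathbb E\int_0^\infty e^{\gamma t}(|x|^2+|u|^2)\,dt,\tag{8}$$
*where the infimum is over trajectories in $S$ starting at $a$.*

*Proof.* Apply Lemma 1(ii) to the restricted system and a basis of $S$. This gives controls on $[0,1]$, linear in $a$, with $\mathbb E|x_1|^2\le\frac12e^{-\gamma}|a|^2$. Repeat them on successive unit intervals with the shifted noise. The resulting cost is a convergent geometric series, so the infimum in (8) is at most $c|a|^2$.

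Let $Q'=\mathcal R(Q)+\gamma Q+I$ with $Q(0)=0$. Applying Itô's formula and (5) to $e^{\gamma t}|x_t|^2_{Q(s-t)}$ identifies $Q(s)$ with the optimal cost on $[0,s]$. Thus $Q$ is global, nondecreasing, and bounded by the infimum in (8). Its limit solves (7).

Conversely, for any nonnegative solution $\Pi$ of (7), the feedback $\Theta(\Pi)$ has cost at most $|a|_\Pi^2$. This proves (8) and minimality. Finally, $\Pi x=0$ implies $\langle\mathcal R(\Pi)x,x\rangle\ge0$, and then (7) forces $x=0$. □

**Lemma 3.** *Assume (H₂). There are $m,\gamma_0\ge1$ such that*
$$0\le\Pi'(\gamma)\le\frac m\gamma\,\Pi(\gamma)\qquad(\gamma\ge\gamma_0).\tag{9}$$
*Moreover, there is a symmetric matrix $N$ with rational eigenvalues such that $\gamma^{-N/2}\Pi(\gamma)\gamma^{-N/2}$ has a positive definite limit as $\gamma\to\infty$.*

*Proof.* As the least nonnegative solution of (7), $\Pi$ is semialgebraic in $\gamma$. By (8), it is nondecreasing. For large $\gamma$, the matrix $\Pi^{-1/2}\Pi'\Pi^{-1/2}$ is therefore nonnegative. Its trace is $(\log\det\Pi)'=O(1/\gamma)$ by (F₂). This proves (9).

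For $0\ne x\in S$, let $\kappa(x)\in\mathbb Q$ be the growth exponent of $|x|^2_{\Pi(\gamma)}$. The sets $\{\kappa\le s\}\cup\{0\}$ are subspaces, so $\kappa$ takes finitely many values $\kappa_1<\dots<\kappa_r$. Denote the corresponding subspaces by $V_i$, put $V_0=\{0\}$, and let $N=\kappa_i$ on $V_i\ominus V_{i-1}$.

The entries of $\gamma^{-N/2}\Pi(\gamma)\gamma^{-N/2}$ are bounded and semialgebraic. They therefore converge to a matrix $\Pi_\infty\ge0$. By (9), $\Pi(b\gamma)\le b^m\Pi(\gamma)$ for $b\ge1$, and hence
$$b^{N/2}\Pi_\infty b^{N/2}\le b^m\Pi_\infty .$$
Thus $\ker\Pi_\infty$ is invariant under $N$. If it were nontrivial, it would contain a nonzero $x\in V_i\ominus V_{i-1}$ for some $i$. Then $|x|^2_{\Pi(\gamma)}=o(\gamma^{\kappa_i})$, contradicting $\kappa(x)=\kappa_i$. □

### 2.3. Null Controllability and Its Cost

We can now prove the first main result.

**Theorem 4.** *Assume (H₁) and (H₂). For every $T>0$, one has $0\in\mathcal A_T(a)$ if and only if $a\in S$. In that case $\mathcal E_T(a,0)=|a|^2_{P(T)}$, where $P>0$ solves $P'=\mathcal R(P)$ on $(0,\infty)$. The eigenvalues of $N$ are rational numbers at least $1$, and*
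$$\lim_{T\downarrow0}T^{N/2}P(T)T^{N/2}\quad\text{exists and is positive definite.}\tag{10}$$
*In particular, $\mathcal E_T(a,0)\sim c(a)T^{-\kappa(a)}$ with $c(a)>0$ for every $a\in S\setminus\{0\}$.*

*Proof.* By Lemma 1(i), every trajectory ending at zero stays in $S$.

*Step 1: two-sided bounds.* Put
$$\beta=\max(2m,\gamma_0T),\qquad\gamma_t=\frac{\beta}{T-t},\qquad Q_t=\Pi(\gamma_t).$$
Equations (7) and (9) give
$$\dot Q_t+\mathcal R(Q_t)\le-\tfrac12\gamma_tQ_t.\tag{11}$$
For $a\in S$, use the feedback $u=\Theta(Q_t)x$. By (6), $\|u\|^2\le|a|^2_{Q_0}$ and $\mathbb E|x_t|^2_{Q_t}\to0$ as $t\uparrow T$. Since $Q_t\ge\Pi(0)>0$, we obtain $x_T=0$. The control of minimal norm is linear in $a$, so the minimal energy is a quadratic form $P(T)\le\Pi(\beta/T)$. It is nonincreasing in $T$, because a control may be extended by zero.

Conversely, $x_T=0$ implies
$$x_t=-\mathbb E\Big[\int_t^Te^{A(t-s)}Bu_s\,ds\,\Big|\,\mathcal F_t\Big],\qquad \mathbb E|x_t|^2\le cT\|u\|^2,\tag{12}$$
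with $c$ uniform for bounded $T$. Thus $P(T)\ge(cT)^{-1}I$. Inserting the control, extended by zero, into (8) also gives $\Pi(1/T)\le cP(T)$. By Lemma 3,
$$P(T)\asymp T^{-N}\quad\text{for small }T,\qquad N\ge I.\tag{13}$$

*Step 2: the Riccati equation.* Let $P^k$ solve $P'=\mathcal R(P)$ with $P^k(0)=kI$. By (6), $|a|^2_{P^k(T)}$ is the minimum of $\|u\|^2+k\mathbb E|x_T|^2$ over trajectories in $S$. Hence $P^k$ is global, increases with $k$, and is bounded by $P$. A weak limit of the minimizing controls steers $a$ to zero, so $P^k\uparrow P$. Passing to the limit in the integral equation gives $P'=\mathcal R(P)$.

Applying (6) with $P^k(T-\cdot)$ and letting $k\to\infty$ also shows that every trajectory on $[t,T]$ ending at zero satisfies
$$\mathbb E|x_t|^2_{P(T-t)}\le\mathbb E\int_t^T|u|^2ds.\tag{14}$$

*Step 3: existence of the limit.* Consider the set of pairs of symmetric matrices
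$$\mathcal C=\{(Q,R):Q\ge0,\ R\le\mathcal R(Q)\}.$$
It is semialgebraic. By (5), it is also closed and convex and contains $(0,0)$. Put $P_\varepsilon(s)=\varepsilon^{N/2}P(\varepsilon s)\varepsilon^{N/2}$ and
$$\mathcal C_\varepsilon=\{(\varepsilon^{N/2}Q\varepsilon^{N/2},\ \varepsilon\,\varepsilon^{N/2}R\varepsilon^{N/2}):(Q,R)\in\mathcal C\}.$$
Then $(P_\varepsilon,P_\varepsilon')\in\mathcal C_\varepsilon$. Applying (6) to a control steering to zero gives the following comparison rule for Lipschitz paths:
$$(Q,Q')\in\mathcal C_\varepsilon\text{ a.e. on }[s_0,s_1]\quad\Longrightarrow\quad Q(s_1)\le P_\varepsilon(s_1-s_0).\tag{15}$$

By (13) and Helly's theorem, every sequence $\varepsilon_k\to0$ has a subsequence along which $P_{\varepsilon_k}$ converges pointwise on $(0,\infty)$. Let $\bar P$ be such a limit. It is positive definite and nonincreasing.

Fix $0<2\delta<s_1$ and a smooth probability density $\rho$ supported in $[0,\delta]$. On $[2\delta,s_1]$, put $Q=\bar P*\rho$, so that $Q\ge\bar P$. Convolution preserves membership in $\mathcal C_{\varepsilon_k}$ by convexity. Thus, for each $s$,
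$$\operatorname{dist}\big((Q(s),Q'(s)),\mathcal C_\varepsilon\big)\to0$$
along the subsequence. Since $N$ has rational eigenvalues, this distance is semialgebraic in $\varepsilon$. It therefore tends to zero along the whole family $\varepsilon\downarrow0$.

Given $\theta>0$, partition $[2\delta,s_1]$ so that $Q'$ oscillates by at most $\theta$ on each cell. At each node, project $(Q,Q')$ onto $\mathcal C_\varepsilon$, and interpolate both components linearly. For small $\varepsilon$, the resulting pair $(\tilde Q,\tilde R)$ lies in $\mathcal C_\varepsilon$ and satisfies
$$\tilde Q'\le\tilde R+2\theta I,\qquad\tilde Q\ge c_1I,$$
where $c_1>0$ depends only on $\bar P(s_1)$. The set $\mathcal C_\varepsilon$ is stable under multiplication by numbers in $[0,1]$ and under decreasing the second component. Hence $e^{-2\theta s/c_1}\tilde Q(s)$ satisfies the hypothesis of (15).

Let $\varepsilon\to0$ along a sequence defining any other limit $\hat P$, and then let $\theta\to0$. We obtain
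$$\bar P(s_1)\le\hat P(s)\qquad(0<s<s_1).$$
For $b>1$, the function $b^{N/2}\hat P(b\,\cdot)b^{N/2}$ is also a subsequential limit. Using it with $s_1=1$ and $s=1/b$ gives $\bar P(1)\le b^{N/2}\hat P(1)b^{N/2}$. Let $b\downarrow1$ and exchange the two limits. Then $\bar P(1)=\hat P(1)$, which proves (10). □

For the target zero, assumption (H₂) can be removed.

**Corollary 5.** *Assume only (H₁).*

*(i) The states that can be steered to zero in time $T$ form a subspace $S_*$ independent of $T$, computable by finitely many linear algebra operations. On $S_*$, the minimal energy satisfies (10) for a symmetric matrix with rational eigenvalues at least $1$.*

*(ii) For each $T>0$, the following are equivalent: $S=\mathbb R^n$; $\mathcal A_T(a)$ is dense in $L^2$ for all $a$; $0\in\mathcal A_T(a)$ for all $a$.*

*Proof.* Part (ii) follows from Lemma 1 and Theorem 4.

For (i), start with $V=S$ and repeatedly replace $V$ by
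$$\{x\in V:\text{ there is }u\text{ with }Ax+Bu\in V,\ Cx+Du\in V\otimes\mathcal K\},$$
until $V$ is viable. A trajectory that stays in $V$ has drift in $V$ and noise coefficient in $V\otimes\mathcal K$. By right continuity, it stays in the next subspace. Thus every trajectory ending at zero is a trajectory of the restricted system.

Repeat the whole construction for that system. The dimension drops unless its space $S$ is its entire state space. We therefore end with a subspace $S_*$ on which Theorem 4 applies. The final control $w$ differs from $u$ by a fixed linear function of $x$. By (12), $\|w\|=(1+O(T))\|u\|$ uniformly over trajectories ending at zero. The limit (10) is thus the same for both energies. □

### 2.4. Backward Formulation

Assume (H₂) and fix $T$. For $t<T$, write $P_t=P(T-t)$ and $\Theta_t=\Theta(P_t)$. Let $\Sigma_t$ equal $P_t^{-1}$ on $S$ and zero on $S^\perp$. By (H₂), the operator
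$$\Lambda_t=\Sigma_t+DD^*:Z\to Z$$
has a bounded inverse for each $t<T$. Consider the BSDE
$$
\begin{gathered}
d\eta=\big(A\eta+(BD^*-\Sigma_tC^*)\Lambda_t^{-1}\nu\big)dt+(C\eta+\nu)\,dM,\qquad t<T,\\
\eta_t\to\xi\ \text{ in }L^2\ \text{ as }t\uparrow T.
\end{gathered}\tag{16}
$$
A solution has *finite energy* if $\mathbb E\int_0^T\langle\Lambda_t^{-1}\nu,\nu\rangle dt<\infty$. Let $\mathcal W$ be the space of predictable $U_S$-valued processes $w$ with $\mathbb E\int_0^T\mathcal N_{P_t}(w)dt<\infty$.

The following is the second main result.

**Theorem 6.** *Assume (H₁) and (H₂). For each $\xi\in L^2$, equation (16) has at most one finite energy solution. One has $\xi\in\mathcal A_T(a)$ if and only if this solution exists and $a-\eta_0\in S$.*

*In that case, the controls steering $a$ to $\xi$ correspond bijectively to the processes $w\in\mathcal W$ through*
$$u=\Theta_t(x-\eta)+D^*\Lambda_t^{-1}\nu+w,\tag{17}$$
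*and their energy is*
$$\|u\|^2=|a-\eta_0|^2_{P(T)}+\mathbb E\int_0^T\big(\langle\Lambda_t^{-1}\nu,\nu\rangle+\mathcal N_{P_t}(w)\big)dt.\tag{18}$$
*The minimal energy is attained exactly at $w=0$.*

*Proof. Step 1: construction of a control.* Take $a,\eta_0$ with $a-\eta_0\in S$, any $\nu$ of finite energy, and $w\in\mathcal W$. Solve the first line of (16) forward in time. Put $r=\Lambda^{-1}\nu$, and solve in $S$
$$dy=(Ay+Bv+\Sigma C^*r)dt+(Cy+Dv-\Sigma r)dM,\qquad v=\Theta y+w,\tag{19}$$
with $y_0=a-\eta_0$. This is possible by (4). Then $x=\eta+y$ solves (2) on $[0,T)$ with $u=v+D^*r$, which is (17).

Apply Itô's formula to $|y|_P^2$ and add $|u|^2$. The terms containing $r$ are
$$2\langle Cy,r\rangle-2\langle Cy+Dv,r\rangle+\langle\Sigma r,r\rangle+2\langle Dv,r\rangle+|D^*r|^2=\langle\Lambda r,r\rangle.$$
Since $\dot P_t+\mathcal R(P_t)=0$, equation (5) gives
$$\mathbb E|y_t|^2_{P_t}+\mathbb E\int_0^t|u|^2ds=|y_0|^2_{P(T)}+\mathbb E\int_0^t\big(\langle\Lambda^{-1}\nu,\nu\rangle+\mathcal N_P(w)\big)ds.\tag{20}$$
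Thus $u\in\mathcal M^2$. Also $\mathbb E|y_t|^2\le c(T-t)$, so $\eta_t\to x_T$ in $L^2$.

We claim that $\mathbb E|y_t|^2_{P_t}\to0$. If $\nu$ and $w$ vanish after some $t_0<T$, then on $[t_0,T]$ the process $y$ is a trajectory of (2) ending at zero. The claim then follows from (14). In general, split $(\nu,w)$ at $t_0$ and use linearity. By (20), the contribution of the later part is bounded by its energy, which tends to zero as $t_0\uparrow T$. This proves the claim and (18).

*Step 2: every control arises.* Consider the linear map
$$\mathcal T:(a,\eta_0,\nu,w)\longmapsto(a,u)\in\mathbb R^n\times\mathcal M^2 .$$
Give its domain the Hilbert norm whose square is $|a|^2$ plus the right side of (18). Then $\mathcal T$ is an isometry, so it is injective and has closed range.

Let $u$ vanish after $t_0<T$, and let $x$ be its trajectory from $a$. On $[t_0,T)$, set $\eta=x$ and $\nu=0$. On $[0,t_0]$, solve the first line of (16) backward from $x_{t_0}$, using (F₁). Put $y=x-\eta$ and $v=u-D^*r$.

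The pair $(y,v)$ satisfies the differential equation in (19), and $y_{t_0}=0$. By Lemma 1(i), $y$ stays in $S$, so $(y,v)\in\mathcal B$ almost everywhere. Hence $w=v-\Theta y$ takes values in $U_S$ and vanishes after $t_0$. Therefore $(a,u)$ lies in the range of $\mathcal T$. Such pairs are dense, so $\mathcal T$ is onto.

*Step 3: uniqueness.* Let $(\eta,\nu)$ be a finite energy solution with $\xi=0$. Put $(a,u)=\mathcal T(\eta_0,\eta_0,\nu,0)$. The associated trajectory $x$ ends at zero and therefore stays in $S$. By (6) and (14), $w'=u-\Theta x$ belongs to $\mathcal W$. Thus also $(a,u)=\mathcal T(a,0,0,w')$. Injectivity gives $\eta_0=0$ and $\nu=0$.

This proves uniqueness for every $\xi$ by linearity. The remaining assertions follow because $\mathcal T$ is bijective. □

We may therefore use $(\xi,w)$ as the control variable. If $D$ is onto, then $\Lambda_t^{-1}$ is bounded and (16) is solvable for all $\xi\in L^2$, as in [3, 4]. Otherwise $\Sigma_t$ supplies the missing rank before time $T$, and its degeneration at $T$ selects the reachable states.

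*Remark 7.* A given $\xi$ can be tested with nonsingular BSDEs alone. Replace $P(T-t)$ by $P(T+\delta-t)$ in (16) and (18), and call the resulting energy with $w=0$ by the name $\mathcal E^\delta$. Quadratic forms on $S$ are given the value $+\infty$ outside $S$. By (20) and the argument of Step 2,
$$\mathcal E^\delta=\inf_u\big\{\|u\|^2+\mathbb E|x_T-\xi|^2_{P(\delta)}\big\}.$$
By (13) and weak compactness, $\mathcal E^\delta\uparrow\mathcal E_T(a,\xi)$ as $\delta\downarrow0$.

### 2.5. Explicit Criteria

Let $Z_j=S_j\otimes\mathcal K+\operatorname{Im}D$, and consider the assumption

**(H₃)** $CS_{j-1}\subset Z_j$ for every $j\ge1$.

It holds if $C=0$, if $D$ is onto, or if $B(\ker D)=\mathbb R^n$.

Let $G_j$ be the orthogonal complement of $Z_{j-1}\cap(S_j\otimes\mathcal K)$ in $S_j\otimes\mathcal K$. Then $Z_j=Z_{j-1}\dotplus G_j$. Under (H₂), we obtain a direct sum with bounded projections,
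$$Z=\operatorname{Im}D\dotplus G_1\dotplus\dots\dotplus G_{2n}.$$
Define $D^-:Z\to U$ to be the minimal norm right inverse of $D$ on $\operatorname{Im}D$, and zero on each $G_j$.

**Theorem 8.** *Assume (H₁)–(H₃). Then $N=j$ on $S_j\ominus S_{j-1}$. For $\xi\in L^2$, let $(\eta,\nu)$ solve*
$$d\eta=(A\eta+BD^-\nu)dt+(C\eta+\nu)dM,\qquad\eta_T=\xi.\tag{21}$$
*Then $\xi\in\mathcal A_T(a)$ if and only if $a-\eta_0\in S$ and*
$$\sum_{j=1}^{2n}\mathbb E\int_0^T\frac{\operatorname{dist}(\nu_t,Z_{j-1})^2}{(T-t)^j}\,dt<\infty.\tag{22}$$

*Proof.* Put $L=BD^-$, $A_0=A-LC$, and $B_0=B-LD$. Then
$$B_0U\subset S_1,\qquad L(S_j\otimes\mathcal K)\subset S_{j+1},\qquad A_0S_{j-1}\subset S_{j+1}.\tag{23}$$
The first inclusion holds because $u-D^-Du\in\ker D$. The second follows from (3), because $DD^-$ preserves $S_j\otimes\mathcal K$. For the third, take $x\in S_{j-1}$, use (H₃) to choose $u$ with $Cx+Du\in S_j\otimes\mathcal K$, and note that
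$$Ax+Bu=A_0x+B_0u+L(Cx+Du).\tag{24}$$
Below, $\pi_j$ is the orthogonal projection onto $S_{j-1}^\perp$, and $\tau=T-t$.

*Step 1: necessity.* If $dy=f\,dt+\zeta\,dM$ and $y_T=0$, then for $j\ge1$,
$$T^{-j}|y_0|^2+\mathbb E\int_0^T\big(\tau^{-j-1}|y|^2+\tau^{-j}|\zeta|^2\big)dt\le4\,\mathbb E\int_0^T\tau^{1-j}|f|^2dt.\tag{25}$$
To prove this Hardy inequality, assume the right side is finite, and apply Itô's formula to $\tau^{-j}|y|^2$ and then Young's inequality. The boundary term at $T$ vanishes because
$$\tau^{-j}\mathbb E|y_t|^2\le\mathbb E\int_t^T(T-s)^{1-j}|f_s|^2ds.$$

Suppose $x_T=\xi$. Then $y=x-\eta$ and $\zeta=Cy+Du-\nu$ solve
$$dy=f\,dt+\zeta\,dM,\qquad f=A_0y+B_0u+L\zeta,\qquad y_T=0.$$
By (23), $\pi y$ solves a homogeneous BSDE with terminal value zero. Hence $a-\eta_0\in S$. Moreover, $\|f\|\le c\|u\|$ by (F₁), and (23) gives
$$|\pi_jf|\le c(|\pi_{j-2}y|+|\pi_{j-1}\zeta|)\qquad(j\ge2).$$
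Applying (25) successively to $\pi_1y,\pi_2y,\dots$, and noting that $\pi_0=\pi_1=I$, we find
$$T^{-j}|\pi_jy_0|^2+\mathbb E\int_0^T\big(\tau^{-j-1}|\pi_jy|^2+\tau^{-j}|\pi_j\zeta|^2\big)dt\le c\|u\|^2\tag{26}$$
for $1\le j\le2n$, uniformly for bounded $T$. By (H₃),
$$\operatorname{dist}(\nu,Z_{j-1})\le|\pi_j\zeta|+c|\pi_{j-1}y|.$$
This proves (22).

*Step 2: the exponents.* Taking $\xi=0$ in (26) shows that $\kappa(a)\ge j$ for $a\in S\setminus S_{j-1}$. For the opposite bound, suppose that
$$h=\max\{\kappa(x)-j:\ j\ge1,\ 0\ne x\in S_j\}>0.$$
We show by induction that $|x|^2_{\Pi(\gamma)}=o(\gamma^{h+j})$ on $S_j$, which contradicts the definition of $h$. The cases $j=-1,0$ are trivial.

By (5) and (7), the quadratic form
$$\mathcal Q(x,u)=\gamma|x|_\Pi^2+2\langle\Pi x,Ax+Bu\rangle+|Cx+Du|_\Pi^2+|x|^2+|u|^2$$
is nonnegative on $\mathcal B$. Write an element of $S_{j+1}$ as $y=Ax+Bu$, as in (3). By (H₃), choose $v$ with $Cy+Dv\in S_{j+2}\otimes\mathcal K$. Then $Ay+Bv\in S_{j+3}$. The induction hypothesis and $h>0$ give
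$$\mathcal Q(x,u)=o(\gamma^{h+j}),\qquad\mathcal Q(y,v)=O(\gamma^{h+j+2}).$$
By the Cauchy–Schwarz inequality, the associated bilinear form of these two pairs is $o(\gamma^{h+j+1})$. That bilinear form equals
$$|y|_\Pi^2+\gamma\langle\Pi x,y\rangle+\langle\Pi x,Ay+Bv\rangle+\langle\Pi(Cx+Du),Cy+Dv\rangle+O(1).$$
Every term after the first is $o(\gamma^{h+j+1})$, so the first is too. This completes the induction and identifies $N$.

*Step 3: sufficiency.* Write $\nu=DD^-\nu+\zeta$, where $\zeta=\sum_j\zeta^j$ and $\zeta^j\in G_j$. Then $|\zeta^j|\le c\operatorname{dist}(\nu,Z_{j-1})$. With $Q_t=\Pi(\gamma_t)$ as in (11), Step 2 and (22) give $\mathbb E\int_0^T|\zeta|_Q^2dt<\infty$. Solve in $S$
$$dy=(Ay+Bv)dt+(\sigma-\zeta)dM,\qquad v=\Theta(Q)y,\quad\sigma=Cy+Dv,$$
with $y_0=a-\eta_0$. Then $x=\eta+y$ solves (2) with $u=D^-\nu+v$.

By (7), (23), (24), and the value of $N$,
$$|\sigma|_Q^2+|v|^2\le2|y|_Q|Ay+Bv|_Q\le c|y|_Q\big(\gamma_t|y|_Q+\gamma_t^{1/2}|v|+\gamma_t^{1/2}|\sigma|_Q\big).$$
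Hence $|\sigma|_Q\le c\gamma_t^{1/2}|y|_Q$. Itô's formula and (11) now give
$$\frac d{dt}\mathbb E|y|_Q^2+\mathbb E|v|^2\le\mathbb E\big[-\tfrac12\gamma_t|y|_Q^2+2|\sigma|_Q|\zeta|_Q+|\zeta|_Q^2\big]\le c\,\mathbb E|\zeta|_Q^2.$$
Thus $u\in\mathcal M^2$ and $\mathbb E|y_t|^2\le c(T-t)$, so $x_T=\xi$. □

Even without (H₃), the largest exponent measures how regular a target must be to guarantee that it is reachable.

**Corollary 9.** *Assume (H₁) and $S=\mathbb R^n$, and let $\kappa^*$ be the largest eigenvalue of $N$. For $\xi\in L^2$, solve*
$$d\bar\eta=A\bar\eta\,dt+(C\bar\eta+\bar\nu)dM,\qquad\bar\eta_T=\xi.$$
*If $\mathbb E\int_0^T(T-t)^{-\kappa^*}|\bar\nu|^2dt<\infty$, then $\xi$ is reachable from every initial state.*

*Suppose also that there is a unit vector $k\in\mathcal K$ with $D^*(x\otimes k)=0$ for all $x$; that is, the control does not act on one source of noise. Then $\kappa^*$ cannot be replaced by a smaller exponent.*

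*Proof.* Put $t_i=T(1-2^{-i})$. Let $\eta^i$ solve the forward equation from zero with forcing $\bar\nu1_{(t_i,t_{i+1}]}$. Then $\mathbb E|\eta^i_{t_{i+1}}|^2\le c\,\mathbb E\int_{t_i}^{t_{i+1}}|\bar\nu|^2dt$.

Use Theorem 4 with the shifted noise to steer $-\eta^i_{t_{i+1}}$ to zero on $[t_{i+1},t_{i+2}]$. The control has energy at most $c2^{i\kappa^*}\mathbb E|\eta^i_{t_{i+1}}|^2$. By linearity, the same control steers zero to $\eta^i_T$. These controls have disjoint supports and summable energies. Their sum, together with a control steering $a-\bar\eta_0$ to zero, steers $a$ to $\xi$.

Now suppose that an exponent $s\ge0$ suffices. For targets with $\bar\eta_0=0$, the closed graph theorem gives
$$\mathcal E_T(0,\xi)\le c\,\mathbb E\int_0^T(T-t)^{-s}|\bar\nu|^2dt .$$
Take $\bar\nu=\varepsilon^{-1/2}1_{(t-\varepsilon,t]}\,x\otimes k$, where $0<t<T$. The finite energy solution of (16) equals $(\bar\eta,0)$ after time $t$. By (F₁) on $[t-\varepsilon,t]$, its component $\nu$ differs there from $\bar\nu$ by $O(\sqrt\varepsilon)$ in $\mathcal M^2$.

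Since $\Lambda_t^{-1}(x\otimes k)=P_tx\otimes k$, letting $\varepsilon\to0$ in (18) gives $|x|^2_{P(T-t)}\le c(T-t)^{-s}|x|^2$. Hence $s\ge\kappa^*$. □

## 3. Application: Stochastic LQ Control without the Rank Condition

Assume (H₁) and (H₂), and let $K\subset\mathbb R^n$ be closed and convex. Consider the linear quadratic (LQ, for short) problem of minimizing $\|u\|^2$ subject to (2) and $x_T\in K$ almost surely. By Theorem 6, it is equivalent to the following problem, in which $(\eta,\nu)$ solves (16).

**Problem II.** Over all $K$-valued $\xi\in\mathcal A_T(a)$, minimize
$$|a-\eta_0|^2_{P(T)}+\mathbb E\int_0^T\langle\Lambda_t^{-1}\nu,\nu\rangle\,dt.$$

The feasible set is convex, and $(\eta,\nu)$ is linear in $\xi$. Terminal perturbation therefore shows that a feasible $\xi^*$ is optimal if and only if, for every feasible $\xi$,
$$\langle P(T)(\eta_0^*-a),\eta_0-\eta_0^*\rangle+\mathbb E\int_0^T\langle\Lambda_t^{-1}\nu^*,\nu-\nu^*\rangle\,dt\ge0.$$
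The optimal control is then (17) with $w=0$.

**Example 10 (one risky asset).** Let
$$dx=(rx+bu_1+u_2)dt+u_1\theta\,dM,\qquad 0\ne\theta\in\mathcal K.$$
Here $u_1$ is the scalar position in an asset with Brownian and jump risk, and $u_2$ is a scalar rate of cash transfer. We have $S_1=\mathbb R$ and $C=0$, so Theorem 8 applies. Equation (21) becomes
$$d\eta=\big(r\eta+b\langle\nu,\theta\rangle/|\theta|^2\big)dt+\nu\,dM,\qquad\eta_T=\xi.$$
Let $\nu^\perp$ be the component of $\nu$ orthogonal to $\theta$. For any initial wealth, $\xi$ is reachable if and only if
$$\mathbb E\int_0^T\frac{|\nu_t^\perp|^2}{T-t}\,dt<\infty.$$

**Example 11 (every rational exponent occurs).** The exponent $1$ occurs for $dx=u\,dt$. Given integers $\alpha>\beta\ge1$ and a scalar Brownian motion, consider the controls $v_0,\dots,v_{2\alpha}$ and the system
$$
\begin{gathered}
dy_i=v_i\,dt+v_{i+1}\,dW\quad(1\le i<2\alpha),\qquad dy_{2\alpha}=v_{2\alpha}\,dt+z_\beta\,dW,\\
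dz_1=v_0\,dt,\qquad dz_{i+1}=z_i\,dt\quad(1\le i<\beta).
\end{gathered}
$$
Recursion (3) produces every coordinate direction, so $S$ is the whole space. The Riccati flow in Lemma 2 preserves the block form $\operatorname{diag}(p_1,\dots,p_{2\alpha})\oplus\Pi^z$. With $p_0=0$, equation (7) gives
$$\frac{p_i^2}{1+p_{i-1}}=\gamma p_i+1,$$
and therefore $p_i\sim\gamma^i$.

The block $\Pi^z$ is the unique nonnegative solution of the deterministic Riccati equation for the cost
$$\int_0^\infty e^{\gamma t}\big(v_0^2+|z|^2+p_{2\alpha}z_\beta^2\big)dt.$$
Start from $z=(1,0,\dots,0)$ and put $\varepsilon=p_{2\alpha}^{-1/(2\beta)}\sim\gamma^{-\alpha/\beta}$. Substituting $t=\varepsilon s$, $z_i=\varepsilon^{i-1}\tilde z_i$, and $v_0=\tilde v/\varepsilon$ turns the cost into
$$\varepsilon^{-1}\int_0^\infty e^{\gamma\varepsilon s}\big(\tilde v^2+\varepsilon^2|z|^2+\tilde z_\beta^2\big)ds.$$
Since $\gamma\varepsilon\to0$, a fixed null control on $[0,1]$ bounds the infimum of the integral from above. It is bounded below by the positive minimum of $\int_0^1(\tilde v^2+\tilde z_\beta^2)ds$. The exponent of this initial state is thus $\alpha/\beta$.

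Fractional exponents appear already in dimension three. For
$$dx_1=u_1dt,\qquad dx_2=u_2dt,\qquad dx_3=x_1dt+x_2\,dW,$$
the $(x_1,x_3)$ block of (7) is that of the deterministic double integrator, and $\Pi_{22}^2=\gamma\Pi_{22}+1+\Pi_{33}$. The exponents are $1$, $3/2$, and $3$. In particular, (H₃) cannot be omitted from Theorem 8.

**Example 12 (the role of (H₁)).** Let $\lambda$ be Lebesgue measure on $(0,1)$, and consider
$$dx=\int_0^1v(e)\,de\,dt+\int_0^1\sqrt e\,v(e)\,\tilde\mu(dt\,de).$$
Here the coefficient $F$ depends on the mark. The minimum of $\|v\|^2+k\mathbb E|x_T|^2$ is $P^k(T)a^2$, where
$$(P^k)'=-P^k\log(1+P^k),\qquad P^k(0)=k.$$
Since $\int^\infty dp/(p\log(1+p))=\infty$, we have $P^k(T)\to\infty$ as $k\to\infty$. Thus no nonzero state can be steered exactly to zero.

On the other hand, $\log(k/P^k(T))\ge T\log(1+P^k(T))\to\infty$. Hence $P^k(T)/k\to0$, and every state can be steered arbitrarily close to zero in $L^2$. Without (H₁), therefore, approximate null controllability need not imply exact null controllability.
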